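# DERIVATIVES FROM VALUES ALONE: WELL-FITTED TRUNCATED LOCAL BASIS NEURAL FIELDS HAVE OPTIMAL ORDER IN MEASURE ON GENERIC SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural fields for scientific data are fitted to values and then differentiated. The known rates for Local Basis Neural Fields (LBNFs) show that *some* parameters give accurate derivatives, but they do not cover the parameters that training returns. We prove derivative bounds that hold for *all* parameters. We fix the architecture, including the decoder size and the number $K$ of nearest anchors used per query. The $N$ anchor positions, covariances, coefficients and decoder weights are unrestricted. Consider a signal on $[0,1]^d$ of non-integer Hölder smoothness $s$ that is generic, in the sense of an arbitrarily small random perturbation. Then every LBNF with root-mean-square training error $O(N^{-s/d})$ on a grid of at least $CN$ samples has error $O(N^{-(s-\nu)/d})$ in its derivatives of order $\nu<s$, outside a set of any prescribed positive volume. No parameters achieve a better order. For every Hölder signal, the same upper bound holds if the anchors have fill distance $O(N^{-1/d})$, however they cluster. For $d\ge2$, both upper bounds fail without nearest-neighbor truncation.

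## 1 INTRODUCTION

Vorticity, surface normals and interface tips are all computed from derivatives, while the neural fields that store scientific data are usually trained on values. LBNFs (Anonymous, 2026) were designed for this situation. An LBNF blends polynomial features from the $K$ anchors nearest to a query and passes them to a small decoder. Its authors observe accurate derivatives after value-only training. For untruncated fields with quasi-uniform anchors at spacing $h$ and degree-$p$ features, they prove that parameters with derivative error $O(h^{p+1-\nu})$ exist.

However, existence does not explain the observation. The parameters in that proof are the Taylor coefficients of the signal, which the optimizer never sees. Many other parameters have an equally small loss, and a small oscillation can have a large derivative. Training also moves the anchors and places no bound on the weights. The question that matters in practice is whether a small training loss *forces* accurate derivatives.

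We show that for truncated LBNFs of fixed architecture it does, outside a set of small volume. Let $\varepsilon$ be the root-mean-square training error and put $\bar\varepsilon=\max(\varepsilon,N^{-s/d})$. For a generic signal $f$ of non-integer smoothness $s$, sampled on a sufficiently fine grid, every parameter vector $\Theta$ satisfies

$$|D^\beta(f-\hat f_\Theta)|\le C\,\bar\varepsilon\,\big(N\bar\varepsilon^{(d-1)/s}\big)^{|\beta|},\qquad |\beta|<s,$$

outside such a set (Theorem 2). Thus the optimal order in values implies the optimal order in derivatives. The reason is that the fit regularizes its own geometry. A field can oscillate rapidly on much of the domain only by using thin cells, and thin cells of typical volume are long. A generic signal cannot be fitted along long cells by a decoder of fixed size.

For arbitrary Hölder signals we prove a similar bound in terms of the fill distance of the learned anchors (Theorem 1). We also treat generic piecewise smooth signals, and noisy samples with finite-precision parameters. Finally, we show that truncation, which was introduced to save computation, is essential. For example, take $d=3$, a generic signal with $s=5/2$, and value error $O(N^{-5/6})$. Every truncated fit has median gradient error $O(N^{-1/2})$. An untruncated fit can have gradient error at least $cN^{1/6}$ on a quarter of the domain.

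## 2 RELATED WORK

The rates of Anonymous (2026) build on partition-of-unity approximation (Melenk & Babuška, 1996; Lee et al., 2021). Like the Sobolev rates for tanh networks (De Ryck et al., 2021), they are existence results. Nguyen & Fridovich-Keil (2026) bound the error of fitted fields, but only in values. Value-trained networks can have poor derivatives in experiments (Chetan et al., 2025; Koyamada, 2026). The usual remedies are post-processing (Chetan et al., 2025), derivative supervision (Czarnecki et al., 2017), and derivative penalties (Xu & Yang, 2026, and references therein). For linear kernel spaces, inverse inequalities turn value error into derivative error when the centers are separated (Narcowich et al., 2006). We know of no earlier optimal-order derivative guarantee that covers every well-fitted neural field with free anchors and unbounded weights.

Several of our tools are classical. Bounding derivatives outside a small set goes back to rational approximation (Gonchar, 1955; Dolzhenko, 1963), and Binyamini & Novikov (2020) use an o-minimal version. We compare sample counts with volumes as in Davenport (1951). We count cells by the random sampling method of Clarkson & Shor (1989) and by the standard slope argument for levels in line arrangements. Counting sign patterns to obstruct approximation follows Warren (1968). Our notion of a generic signal is modeled on prevalence (Hunt et al., 1992), under which Hölder functions are known to be irregular (Clausel & Nicolay, 2010). The main new step is to use this irregularity to constrain the geometry of every accurate fit, and so obtain an *upper* bound on its derivative error.

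## 3 METHODS

Let $\Omega=[0,1]^d$. We observe $f:\Omega\to\mathbb R$ on a grid $X=\Omega\cap(x_0+m^{-1}\mathbb Z^d)$, where $m\ge2$ is real. Let $\mu$ be the uniform probability measure on $X$. The training error of a field $\hat f_\Theta$ is

$$\varepsilon=\Big(\int|f-\hat f_\Theta|^2\,d\mu\Big)^{1/2}.\tag{1}$$

We describe the fields (Sec. 3.1), the signals (Sec. 3.2), and the guarantees (Sec. 3.3).

### 3.1 LBNFs with Arbitrary Parameters

An LBNF has $N\ge K$ anchors $a_i\in\Omega$, which may coincide. Each carries a covariance $\Sigma_i\succ0$ and a vector $\mathbf q_i$ of $F$ polynomials of degree at most $p$. Let $I(x)$ be the ordered list of the $K$ anchors nearest to $x$ in Euclidean distance, with ties broken by index. For $i\in I(x)$, set

$$w_i(x)=\frac{\psi_i(x)}{\sum_{j\in I(x)}\psi_j(x)},\qquad \psi_i(x)=\exp\Big[-\tfrac12(x-a_i)^\top\Sigma_i^{-1}(x-a_i)\Big].$$

The vectors $w_i\mathbf q_i$ are summed or concatenated. A tanh MLP with linear output maps the result to $\hat f_\Theta(x)$.

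The *architecture* consists of $d,p,F,K$, the aggregation rule and the decoder's layer sizes. It is fixed throughout, while $N$ and all entries of $\Theta$ are arbitrary. The fill distance is $h=\sup_{x\in\Omega}\min_i\|x-a_i\|_2$.

A *cell* is a level set of $I$ in $\Omega$. On each cell, $\hat f_\Theta=g(\theta,\cdot)$. Here $\theta$ collects the parameters of the decoder and the $K$ active anchors, and $g$ is one fixed function, smooth in $x\in\mathbb R^d$. We write $D^\beta\hat f_\Theta$ for $D_x^\beta g(\theta,\cdot)$, which is what automatic differentiation returns.

### 3.2 Generic Signals

For $s>0$, put $k=\lceil s\rceil-1$. The space $C^s$, with norm $\|\cdot\|_s$, consists of the functions on $\Omega$ whose derivatives of order $k$ are $(s-k)$-Hölder.

Let $s$ be a non-integer. Fix a smooth function $\varphi$, supported in $(-1,2)^d$, that equals $e^{x_1+\dots+x_d}$ on $[0,1]^d$. With independent coefficients $\xi_{j,z}$ uniform on $[-1,1]$, define

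$$\xi(x)=\sum_{j\ge0}2^{-js}\sum_{z\in\mathbb Z^d}\xi_{j,z}\,\varphi(2^jx-z).\tag{2}$$

The norm $\|\xi\|_s$ is bounded by a deterministic constant (App. A.1). A statement holds for *almost every* $f\in C^s$ if, for every $f_0\in C^s$ and every $\tau>0$, it holds almost surely for $f=f_0+\tau\xi$. In particular, such signals are dense in $C^s$.

### 3.3 Approximation Properties of Fitted Fields

We first bound the derivative error in terms of a quantity $M$ that measures how many cells a typical line crosses. We then control $M$, first by the fill distance and afterwards by the training error alone.

**Lemma 1** (Inverse inequality from samples)**.** *Let $f\in C^s$, let $0<\delta<1$, and let $\Theta$ be arbitrary. Let $P_1,\dots,P_J\subset\Omega$ be disjoint convex polyhedral sets with $\mu(\bigcup_jP_j)\ge1-\delta$, each contained in an axis-parallel cube of side $\ell$. Suppose that every line meets at most $b_j$ cells within $P_j$, and that*

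$$M\ge\max\Big(\ell^{-1},\ \ell^{d-1}\sum_jb_j\Big),\qquad m\ge M/\delta.$$

*Then, outside a set of volume at most $C\delta$,*

$$|D^\beta(f-\hat f_\Theta)|\le C(M/\delta)^\nu\big(\delta^{-1/2}\varepsilon+\|f\|_s\ell^s\big),\qquad \nu=|\beta|<s.$$

*The constant $C$ depends only on $s$ and the architecture.*

*Proof sketch.* Subtract a Taylor polynomial of $f$ from the field. Within a cell, the remainder has boundedly many monotone pieces on each line, whatever the weights. It therefore cannot often be large between samples, nor often be both small and steep. See Appendix A.2.

**Theorem 1** (Every signal, arbitrary anchors)**.** *There is a constant $C$, depending only on $s$ and the architecture, with the following property. Let $f\in C^s$, let $0<\delta<1$, and let $N$ and $\Theta$ be arbitrary. If $m\ge CNh^{d-1}/\delta$, then outside a set of volume at most $\delta$,*

$$|D^\beta(f-\hat f_\Theta)|\le C\Big(\frac{Nh^{d-1}}{\delta}\Big)^{\nu}\big(\delta^{-1/2}\varepsilon+\|f\|_sh^s\big),\qquad\nu=|\beta|<s.\tag{3}$$

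For example, fix $\delta$ and take $s=p+1$, $h=O(N^{-1/d})$ and $\varepsilon=O(h^{p+1})$. Then (3) gives the rate $O(h^{p+1-\nu})$ for every such fit, with no separation of the anchors.

*Proof sketch.* Each anchor is active only within distance $O(h)$. Along a line, $n$ anchors produce at most $K^2n$ cells. See Appendix A.3.

**Lemma 2** (An accurate fit localizes its cells)**.** *Let $s$ be a non-integer. For each $\delta\in(0,1)$ there is $\gamma>0$, depending only on $\delta$, $s$ and the architecture, such that almost every $f\in C^s$ admits $c,C,\ell_0>0$ with the following property. Let $\ell\le\ell_0$ be dyadic, let $m\ge1/\ell$, and let $N$ and $\Theta$ satisfy*

$$\mu\{|f-\hat f_\Theta|>c\ell^s\}\le\gamma.$$

*Then a fraction $1-\delta$ of the samples is covered by at most $CN$ sets, each the intersection of a cell with a dyadic cube of side $\ell$.*

*Proof sketch.* Most samples lie in $O(N)$ cells. If the samples of a cell spread over many cubes, they contain many arithmetic progressions with long steps. Almost surely, no function $g(\theta,\cdot)$ fits $f$ along such a progression unless it starts in a small family of cubes. See Appendix A.4.

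**Theorem 2** (Derivative order from the training error alone)**.** *Let $s$ be a non-integer, and write*

$$\bar\varepsilon=\max(\varepsilon,N^{-s/d}),\qquad M=N\bar\varepsilon^{(d-1)/s}.$$

*Almost every $f\in C^s$ has the following two properties.*

*(i) For each $\delta\in(0,1)$ there is a constant $C$, depending on $f,s,\delta$ and the architecture, such that for all $N$, all $\Theta$ and all grids with $m\ge CM$,*

$$|D^\beta(f-\hat f_\Theta)|\le C\,\bar\varepsilon\,M^\nu,\qquad\nu=|\beta|<s,\tag{4}$$

*outside a set of volume at most $\delta$.*

*(ii) There are $c,\delta_0>0$ such that for all $N$, all $\Theta$ and each $\beta$ with $\nu=|\beta|<s$,*

$$|D^\beta(f-\hat f_\Theta)|\ge cN^{-(s-\nu)/d}\tag{5}$$

*on a set of volume at least $\delta_0$. The number $\delta_0$ depends only on $s$ and the architecture.*

When $\varepsilon=O(N^{-s/d})$, the condition on $m$ asks for only a constant number of samples per anchor, and (4) matches (5) with no logarithmic loss. This training error is attainable whenever $p\ge k$ (Proposition 1).

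*Proof sketch.* For (i), apply Lemma 2 with $\ell\asymp\bar\varepsilon^{1/s}$, and then Lemma 1. For (ii), apply Lemma 2 to $D^\beta f$: a better rate would let $O(N)$ cubes of volume $o(1/N)$ cover half the samples. See Appendix A.5.

**Corollary 1** (Piecewise smooth signals)**.** *Let $s$ be a non-integer and let $\tau>0$. Suppose that $f_0:\Omega\to\mathbb R$ is locally $C^s$ on an open set of full volume. Then Theorem 2(i) holds almost surely for $f_0+\tau\xi$. In particular, $f_0$ may jump across smooth interfaces.*

**Corollary 2** (Noisy values without a derivative penalty)**.** *Let $f$ satisfy Theorem 2(i), and fix $A,\sigma,\delta>0$. Suppose that the $n=\#X$ samples carry independent $\mathcal N(0,\sigma^2)$ noise, and take $N=\lceil(n/\log n)^{d/(2s+d)}\rceil$. Fix a set of at most $n^{AN}$ parameter vectors, one of which has uniform error at most $AN^{-s/d}$. For large $n$, with probability at least $1-1/n$, every least-squares fit in this set satisfies*

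$$|D^\beta(f-\hat f_\Theta)|\le C(\log n/n)^{(s-\nu)/(2s+d)},\qquad\nu=|\beta|<s,$$

*outside a set of volume at most $\delta$. If $f\in C^s$ and $p\ge k$, one may use all parameter vectors with $O(\log n)$-bit fixed-point entries.*

The exponent is that of the minimax rate of Stone (1982), although our error excludes a small set. Both corollaries are proved in Appendix A.6.

## 4 CONTROLLED ANALYTICAL EXAMPLES

We use explicit fields to test the limits of these guarantees. Throughout this section, $d\ge2$, $f\in C^s$ is arbitrary, and $1\le\nu<s$. The proofs are in Appendix A.7.

**Dependence on the training error.** Thin cells attain the bound (4) at every level of accuracy.

**Proposition 1** (Sharpness)**.** *Let $p\ge k$. For all $N\ge K$ and $N^{-s/d}\le t\le1$, there is an LBNF with $\|f-\hat f_\Theta\|_\infty\le Ct$ and*

$$|\partial_1^\nu(f-\hat f_\Theta)|\ge c\,t\,(Nt^{(d-1)/s})^\nu\quad\text{throughout }\Omega.$$

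**Neighborhood truncation.** Without truncation, the factor $N^{\nu/d}$ lost under differentiation can become $N^\nu$.

**Proposition 2** (Failure for $K=N$)**.** *Use summation, with any $p\ge0$ and $F\ge1$. For all large $N$, there is an untruncated LBNF with a common isotropic covariance, $h\le CN^{-1/d}$ and $\|f-\hat f_\Theta\|_\infty\le CN^{-s/d}$, such that*

$$|\partial_1^\nu(f-\hat f_\Theta)|\ge cN^{\nu-s/d}$$

*on a set of volume at least $1/4$.*

The construction uses wide Gaussians, which are allowed when covariances are learned.

**Role of the exceptional set.** The exceptional set in Theorem 1 cannot be removed. Let $f=0$ and $p\ge1$, and place $K$ anchors at each node of a product grid. Put three layers of nodes so close together that the cells of the middle layer contain no sample. Give that layer a steep linear feature, give all other anchors zero features, and use a nearly linear decoder that fixes zero. Then $\varepsilon=0$, while any chosen $L^q$ norm of the gradient is as large as we please.

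## 5 DISCUSSION AND CONCLUSION

For truncated LBNFs of fixed architecture and generic Hölder signals, the training error on a sufficiently fine grid controls the derivatives on most of the domain at the optimal order. The guarantee applies to the output of any training procedure, including anchor relocation. The proof of Theorem 2 uses only top-$K$ selection by affine scores and a fixed smooth formula definable from exponentials and arithmetic. It therefore also covers a single top-$K$ mixture-of-experts layer in fixed dimension, with an affine router and fixed-size tanh experts.

We do not prove that gradient descent reaches a small loss. Our constants are not explicit and may grow quickly with the decoder size. The exceptional set depends on $\Theta$, so the results control medians and other quantiles of the derivative error over the volume. They do not control its maximum, or its size on one prescribed isosurface.

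## A PROOFS OF APPROXIMATION RESULTS

### A.1 Notation and Auxiliary Results

Constants never depend on $N$, $\Theta$ or the grid. Dyadic cubes are half-open, except at the upper faces of $\Omega$, so that those of a given side partition $\Omega$.

**Grid measure.** Write $\mu=\mu_1\otimes\dots\otimes\mu_d$. An interval of length $t$ contains between $mt-1$ and $mt+1$ grid coordinates. Hence, for every interval $E\subset[0,1]$,

$$|\mu_i(E)-\operatorname{length}(E)|\le4/m.\tag{6}$$

If $m\ge1/\ell$, an interval of length $\ell$ therefore has $\mu_i$-measure at most $5\ell$.

**Taylor remainder.** The degree-$k$ Taylor polynomial $T_af$ at $a\in\Omega$ satisfies

$$|D^\beta(f-T_af)(x)|\le C\|f\|_s\|x-a\|_2^{s-|\beta|},\qquad|\beta|\le k.\tag{7}$$

**The random series.** Level $j$ of (2) has derivatives of order $i$ bounded by $C2^{j(i-s)}$. The series thus converges with its derivatives through order $k$. For $|\beta|=k$, since $0<s-k<1$,

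$$|D^\beta\xi(x)-D^\beta\xi(y)|\le C\sum_j2^{-j(s-k)}\min(1,2^j\|x-y\|_2)\le C\|x-y\|_2^{s-k}.$$

Hence $\|\xi\|_s\le C$.

**Convexity of cells.** Say that $i$ *precedes* $j$ at $x$ if $a_i$ is closer to $x$ than $a_j$, or equally close with $i<j$. This compares the affine scores $2a_i\cdot x-\|a_i\|_2^2$. The set $H_{ij}$ where $i$ precedes $j$ is therefore an open or closed halfspace, the empty set, or $\mathbb R^d$. Cells are intersections of such sets with $\Omega$, so they are convex.

**Tameness.** The real field with exponentiation is o-minimal (Wilkie, 1996), and $g$ and its derivatives are definable in it. In an o-minimal structure, the members of a definable family of sets have uniformly boundedly many connected components, and the family has finite VC dimension (van den Dries, 1998, Chs. 3 and 5; Laskowski, 1992). This gives integers $B$ and $V$, depending only on $s$ and the architecture, with two properties.

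- **(T1)** For every $\theta$, every polynomial $T$ of degree at most $k$, and every $|\beta|\le k$, each line splits into at most $B$ intervals on which $D^\beta(g(\theta,\cdot)-T)$ is monotone.
- **(T2)** Let $\mathcal G$ consist of all functions $t\mapsto g(\theta,x+tv)+\pi(t)$, where $x,v\in\mathbb R^d$ and $\pi$ is a polynomial of degree at most $k$. The subgraphs of $\mathcal G$ have VC dimension at most $V$. By Sauer's lemma, any $n$ comparisons $G(t_i)\ge y_i$ have at most $(n+1)^V$ joint outcomes as $G$ ranges over $\mathcal G$.

**Depth of lattice points.** *For every $d$ and $\delta\in(0,1)$ there is $\eta>0$ with the following property. Let $S$ be the set of points of a translated lattice in a bounded convex subset of $\mathbb R^d$. Then all but at most $\delta\,\#S$ points $x\in S$ are deep, meaning that every closed halfspace containing $x$ contains at least $\eta\,\#S$ points of $S$.*

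*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $P=\operatorname{conv}S$. If $P$ has empty interior, apply the induction hypothesis in its affine hull.

The lattice width of a convex body is the least length of its image under a nonzero dual lattice vector. The flatness theorem states that a convex body containing no lattice point has width at most a constant $\omega_d$ (Kannan & Lovász, 1988). We choose a threshold $W=W(d,\delta)$ below.

Suppose that $P$ has width at most $W$. Then $S$ lies in at most $W+1$ parallel lattice hyperplanes. Discard the slices with fewer than $\delta\,\#S/(2W+2)$ points, and apply the induction hypothesis with $\delta/2$ to each remaining slice. This proves the claim in this case.

Suppose instead that the width exceeds $W$. By John's theorem, after an affine map, $P$ lies between concentric balls of radii $1$ and $d$. Every ball of radius $r=d\omega_d/W$ then has width greater than $\omega_d$, and so contains a lattice point. The Voronoi tiles of the lattice therefore have radius at most $r$. Let $v_0$ be their common volume. If $4r\le t\le1$, comparison of volumes shows that:

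- $c/v_0\le\#S\le C/v_0$;
- at most $Ct/v_0$ points of $S$ lie within distance $t$ of $\partial P$;
- every ball of radius $t/2$ contains at least $ct^d/v_0$ lattice points.

If $x\in S$ is farther than $t$ from $\partial P$, each halfspace containing $x$ contains a ball of radius $t/2$ inside $P$. Take $t$ to be a small multiple of $\delta$, and choose $W$ so that $4r\le t$. □

**Cells occupied by the samples.** There can be $\Omega(N^2)$ cells already for $d=3$ and $K=4$ (Bläsius et al., 2020). We need only the following count on the grid: *for every $\delta\in(0,1)$, some $C(d,K,\delta)N$ cells have total $\mu$-measure at least $1-\delta$.*

*Proof.* Put each anchor in a set $R$ independently with probability $\kappa=\delta/(4K)$. If $(1-\kappa)^N>1/4$, then $N$ is bounded and we may take all cells. So assume that $R$ is empty with probability at most $1/4$.

Let $\rho(x)$ count the anchors that precede every member of $R$ at $x$. Then $\Pr(\rho(x)<K)\le K\kappa$ and $\mathbb E\rho(x)\le1/\kappa$. By Markov's inequality, some nonempty $R$ satisfies

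$$\mu\{\rho<K\}\le\delta,\qquad\int\rho\,d\mu\le4/\kappa.$$

For $j\in R$, let $U_j\subset\Omega$ be the convex set where $j$ comes first among $R$. Ignore those with $\mu(U_j)=0$. With $\eta$ from the depth bound, call $i$ *heavy for $j$* if $\mu(H_{ij}\cap U_j)\ge\eta\mu(U_j)$. If $n_j$ anchors are heavy for $j$, then

$$\eta\sum_jn_j\mu(U_j)\le\sum_j\sum_{i\ne j}\mu(H_{ij}\cap U_j)=\int\rho\,d\mu\le4/\kappa.$$

Discard the sets $U_j$ with $n_j>n_*:=4/(\kappa\eta\delta)$, the samples that are not deep in their set $X\cap U_j$, and the samples with $\rho<K$. This loses measure at most $3\delta$.

At a remaining sample $x\in U_j$, every $i\in I(x)$ precedes $j$. So $H_{ij}$ contains a closed halfspace containing $x$. Since $x$ is deep, $i$ is heavy for $j$. At most $Nn_*^K$ lists $I(x)$ therefore remain. Replace $\delta$ by $\delta/3$. □

**Generic signals along progressions.** Let $s$ be a non-integer. Put $\alpha=\min(s,1)$ and $L=V+\lceil2d/\alpha\rceil$. Call a dyadic cube $Q$ of side $\ell$ *$c$-fittable* if there are $x\in Q$, $v$ and $\theta$ such that $\|v\|_\infty\ge\ell$, $x+Lv\in\Omega$, and

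$$|f(x+tv)-g(\theta,x+tv)|\le c\ell^s,\qquad t=0,\dots,L.$$

*For $f=f_0+\tau\xi$ there is a constant $C_0$ such that almost surely, for all $c\in\{1,\frac12,\frac13,\dots\}$,*

$$\limsup_{\ell\to0}\ \ell^d\,\#\{c\text{-fittable cubes of side }\ell\}\le C_0c.\tag{8}$$

*Proof.* Constants here may depend on $f_0$ and $\tau$, but not on $c$. Define

$$Z=\{(G(0),\dots,G(L)):G\in\mathcal G\},\qquad\Phi(x,v)=\operatorname{dist}_\infty\big((f(x+tv))_{t=0}^L,\,Z\big).$$

For dyadic $r\le1$, call $(x,v)$ an *$r$-pair* if $x,x+Lv\in\Omega$ and $r\le\|v\|_\infty<2r$. Let $j$ be the level with $2^{-j}=r/4$. Let $\mathcal F_r$ be the $\sigma$-field generated by the coefficients of all other levels.

*Step 1: one progression.* For each $r$-pair and each $u>0$, we claim that

$$\Pr\big(\Phi(x,v)\le ur^s\mid\mathcal F_r\big)\le Cu^{L+1-V}.\tag{9}$$

We may assume $u\le1$. For each $t$, some level-$j$ bump $\varphi(2^j\cdot-z_t)$ is at least $1$ at $x+tv$. Its support has side less than $r$, so it vanishes at the other points of the progression. Condition on all coefficients except these $L+1$. The vector $(f(x+tv))_t$ is then uniform on a box whose sides are comparable to $r^s$.

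Tile $\mathbb R^{L+1}$ by half-open cubes of side $ur^s$, and consider those within distance $2ur^s$ of the box. Membership in these cubes is decided by at most $C/u$ coordinate comparisons. By (T2), $Z$ meets at most $Cu^{-V}$ of them. The points of the box within $ur^s$ of $Z$ therefore have volume at most $Cu^{-V}(ur^s)^{L+1}$. Dividing by the volume of the box gives (9).

*Step 2: nearby progressions.* If two $r$-pairs differ by at most $\eta r$ in each coordinate, where $\eta\le1$, then

$$|\Phi(x,v)-\Phi(x',v')|\le C\eta^\alpha r^s.\tag{10}$$

Indeed, $Z$ is invariant under adding polynomial sequences of degree at most $k$. We may therefore replace $f$ by $f-T_xf$ in both distances. Both progressions lie within $Cr$ of $x$, where $f-T_xf$ is $\alpha$-Hölder with constant $Cr^{s-\alpha}$. Their corresponding points differ by at most $C\eta r$, which gives (10).

*Step 3: one cube and one scale.* Fix a cube $Q$ of side $\ell\le r$. Put $u=c(\ell/r)^s$ and $\eta=u^{1/\alpha}$. The $r$-pairs with $x\in Q$ contain a deterministic $\eta r$-net of size at most $C\eta^{-2d}$. If an $r$-pair makes $Q$ $c$-fittable, then by (10) some pair in the net has $\Phi\le Cur^s$. Let $Y_{Q,r}$ be the indicator of the latter event. By (9) and the choice of $L$,

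$$\mathbb E[Y_{Q,r}\mid\mathcal F_r]\le Cu^{L+1-V-2d/\alpha}\le Cc(\ell/r)^s.\tag{11}$$

*Step 4: all cubes and scales.* Put $S_{\ell,r}=\ell^d\sum_QY_{Q,r}$. The fraction of $c$-fittable cubes is at most $\sum_rS_{\ell,r}$, where the sum runs over dyadic $r\in[\ell,1]$. By (11),

$$\sum_r\mathbb E[S_{\ell,r}\mid\mathcal F_r]\le C_0c.$$

Given $\mathcal F_r$, the variable $Y_{Q,r}$ depends only on the level-$j$ bumps within distance $Cr$ of $Q$. It is thus conditionally independent of all but $C(r/\ell)^d$ of the variables $Y_{Q',r}$. Using (11) again,

$$\operatorname{Var}(S_{\ell,r}\mid\mathcal F_r)\le Cr^d(\ell/r)^s\le C\ell^{\min(s,d)}.$$

Consequently,

$$\mathbb E\sum_\ell\sum_r\big|S_{\ell,r}-\mathbb E[S_{\ell,r}\mid\mathcal F_r]\big|\le C\sum_\ell\big(1+\log(1/\ell)\big)\,\ell^{\min(s,d)/2}<\infty.$$

The inner sum therefore tends to zero almost surely as $\ell\to0$. This proves (8) for each of the countably many values of $c$. □

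### A.2 Proof of Lemma 1

*Proof.* We may assume that each $P_j$ is nonempty. Let $T_j$ be the Taylor polynomial of $f$ at a point of $P_j$. On $U=\bigcup_jP_j$, define $u=\hat f_\Theta-T_j$ on $P_j$, and take its derivatives piecewise. Put

$$A_0=\delta^{-1/2}\varepsilon+C\|f\|_s\ell^s,\qquad E=\{x\in U:|u(x)|\le A_0\}.$$

Chebyshev's inequality and (7) give $\mu(E)\ge1-2\delta$.

We first pass from samples to volume. By (T1) and convexity, $E\cap P_j$ meets each line in at most $Bb_j$ intervals. Replace the factors $\mu_i$ of $\mu$ by Lebesgue measure, one at a time. By (6) and Fubini's theorem, each replacement changes the measure of $E\cap P_j$ by at most $(4Bb_j/m)(5\ell)^{d-1}$. Summing over $j$ and the $d$ replacements gives

$$\operatorname{vol}(E)\ge1-2\delta-CM/m\ge1-C\delta.$$

We next pass from values to derivatives. Choose multi-indices $0=\beta_0,\dots,\beta_\nu=\beta$, each obtained from the previous one by adding a coordinate vector. Put $u_t=D^{\beta_t}u$ and $A_t=A_0(M/\delta)^t$.

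On a line in the direction $\beta_{t+1}-\beta_t$, the part inside $P_j$ splits into at most $Bb_j$ intervals on which $u_t$ is smooth and monotone. On each interval, the integral of $|u_{t+1}|$ over $\{|u_t|\le A_t\}$ is at most $2A_t$. The lines meeting $P_j$ have transverse measure at most $\ell^{d-1}$. Therefore

$$\int_{U\cap\{|u_t|\le A_t\}}|u_{t+1}|\,dx\le2BA_tM.$$

By Markov's inequality, the set where $|u_t|\le A_t$ and $|u_{t+1}|>A_{t+1}$ has volume at most $2B\delta$. Hence $|u_\nu|\le A_\nu$ on a subset of $U$ of volume at least $1-C\delta$. On this subset, (7) gives

$$|D^\beta(f-\hat f_\Theta)|\le A_\nu+C\|f\|_s\ell^{s-\nu}\le CA_\nu,$$

because $1/\ell\le M$. Take the union of the exceptional sets over the finitely many $\beta$. □

### A.3 Proof of Theorem 1

*Proof.* Every anchor in $I(x)$ is within $6K\sqrt d\,h$ of $x$. This is immediate if $h\ge1/(6K)$. Otherwise, for one choice of sign, the points $x\pm3ht\,e_1$ with $t=0,\dots,K-1$ lie in $\Omega$. Their nearest anchors are distinct and lie within $3Kh$ of $x$.

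Choose a dyadic $\ell$ with $h/(2\sqrt d)<\ell\le h/\sqrt d$, and let the $P_j$ be the dyadic cubes of side $\ell$. Let $n_j$ count the anchors that are active somewhere in $P_j$. Each anchor is counted boundedly many times, so $\sum_jn_j\le CN$.

Fix an oriented line. Label these $n_j$ anchors $1,\dots,n_j$ in nondecreasing order of the slopes of their scores along it. Suppose that, for some $r\le K$, the set of the first $r$ anchors differs at two points of the line within $P_j$. Every entering anchor has overtaken every departing one, so it has a strictly larger slope. The sum of the labels in that set therefore increases.

Adding these sums over $r\le K$ gives an integer in $[1,K^2n_j]$ that increases strictly whenever $I$ changes. We may thus take $b_j=K^2n_j$.

The balls of radius $h$ about the anchors cover $\Omega$, so $Nh^d\ge c$ and $1/\ell\le CNh^{d-1}$. Apply Lemma 1 with $M=CNh^{d-1}$ and with a small constant multiple of $\delta$. □

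### A.4 Proof of Lemma 2

*Proof.* Let $f$ satisfy (8), and set

$$\kappa=\frac{\delta^2}{2L^d(2L+1)^d},\qquad\vartheta=\frac{\delta^2}{2(L+1)L^d},\qquad\gamma=\frac{\delta\vartheta}{1+5^d}.$$

By (8), we can choose $c\le1$ and $\ell_0\le1$ so that, for every dyadic $\ell\le\ell_0$, at most a fraction $\gamma$ of the cubes of side $\ell$ are $c$-fittable. Call a sample *bad* if it lies in such a cube or if its error exceeds $c\ell^s$. By (6) and the hypothesis, the bad samples have measure at most $(5^d+1)\gamma=\delta\vartheta$.

Select $CN$ cells of total $\mu$-measure at least $1-\delta$, as in App. A.1. Let $S\ne\emptyset$ be the set of samples in one of them. Call a cube $Q$ of side $\ell$ *popular* for this cell if $\#(S\cap Q)\ge\kappa\,\#S$. There are at most $1/\kappa$ popular cubes. Let $S'$ be the part of $S$ outside them. We claim that

$$\#S'\ge\delta\,\#S\quad\Longrightarrow\quad S\text{ contains at least }\vartheta\,\#S\text{ bad samples}.\tag{12}$$

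The grid has at most $L^d$ residue classes modulo $(L/m)\mathbb Z^d$. By the Cauchy–Schwarz inequality, at least $\delta^2(\#S)^2/L^d$ ordered pairs $(x,y)\in S'\times S'$ are congruent.

For fixed $x$, the points $y\in S'$ with $\|x-y\|_\infty<L\ell$ lie in at most $(2L+1)^d$ unpopular cubes. So there are at most $(2L+1)^d\kappa(\#S)^2$ such close pairs. Removing them leaves at least $\delta^2(\#S)^2/(2L^d)$ pairs for which

$$v=(y-x)/L\in m^{-1}\mathbb Z^d,\qquad\|v\|_\infty\ge\ell.$$

For each remaining pair, convexity puts the progression $x,x+v,\dots,x+Lv$ inside $S$. There $\hat f_\Theta$ is a single function $g(\theta,\cdot)$. The progression contains a bad sample: either one of its errors exceeds $c\ell^s$, or the cube containing $x$ is $c$-fittable.

A given sample is the $t$-th term for at most $\#S$ pairs. Indeed, for $t=0$ it fixes $x$, and for $t>0$ the choice of $x$ determines $y$. Each bad sample therefore accounts for at most $(L+1)\#S$ pairs. This proves (12).

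By (12), the selected cells with $\#S'\ge\delta\,\#S$ have total measure at most $\delta$. Discard them, and intersect each other selected cell with each of its popular cubes. This gives at most $CN/\kappa$ disjoint convex sets of total measure at least $1-3\delta$. Replace $\delta$ by $\delta/3$. □

### A.5 Proof of Theorem 2

*Proof of (i).* Take $c,\gamma\le1$ and $\ell_0$ from Lemma 2. Let $\ell$ be the least integer power of two with $c\ell^s\ge\gamma^{-1/2}\bar\varepsilon$. Then

$$N^{-1/d}\le\ell\le C\bar\varepsilon^{1/s}.\tag{13}$$

Chebyshev's inequality gives $\mu\{|f-\hat f_\Theta|>c\ell^s\}\le\gamma$. Moreover, $m\ge M\ge N^{1/d}\ge1/\ell$.

If $\ell\le\ell_0$, Lemma 2 provides at most $CN$ disjoint convex sets of total measure at least $1-\delta$, each inside one cell and one cube of side $\ell$. If $\ell>\ell_0$, then $\bar\varepsilon$ is bounded below by a positive constant. In that case reset $\ell=1$, which preserves (13) with a larger constant, and use the $CN$ cells of App. A.1.

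In both cases we may take $b_j=1$, and

$$\max\Big(\ell^{-1},\ \ell^{d-1}\sum_jb_j\Big)\le CM,\qquad\delta^{-1/2}\varepsilon+\|f\|_s\ell^s\le C\bar\varepsilon.$$

Lemma 1 gives (4) outside a set of volume $C'\delta$, where $C'$ depends only on $s$ and the architecture. Replace $\delta$ by $\delta/C'$. □

*Proof of (ii).* The proofs of (8) and Lemma 2 used only that $g$ is definable and that $\varphi$ is smooth, supported in $(-1,2)^d$, and at least $1$ on $[0,1]^d$. The functions $D^\beta g$ and $D^\beta\varphi$ have the same properties. Also, $D^\beta\xi$ is the series (2) with exponent $s-\nu$ and bump $D^\beta\varphi$. So Lemma 2 applies to $D^\beta f$ and $D^\beta\hat f_\Theta$, with smoothness $s-\nu$.

Take its constants for $\delta=1/2$. Let $\ell\le\ell_0$ be the largest dyadic number with $CN(5\ell)^d<1/2$. Then $\ell\ge c'N^{-1/d}$. By (6), $CN$ cubes of side $\ell$ cannot cover half the samples when $m\ge1/\ell$. The hypothesis of Lemma 2 must therefore fail on every such grid:

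$$\mu(E)>\gamma,\qquad E=\{|D^\beta(f-\hat f_\Theta)|>c\ell^{s-\nu}\}.$$

As $m\to\infty$, $\mu$ converges weakly to Lebesgue measure, so the closure of $E$ has volume at least $\gamma$. The error is continuous off finitely many hyperplanes. Hence it is at least $c\ell^{s-\nu}$ in absolute value almost everywhere on that closure. Let $\delta_0$ be the least $\gamma$ over the finitely many $\beta$. □

### A.6 Proofs of Corollaries 1 and 2

**Near-identity decoder.** We use the construction of Anonymous (2026). Compose the map $z\mapsto\tanh(\eta z)$ through the $r$ hidden layers, acting on the first input only, and multiply the output by $\eta^{-r}$. On bounded sets the result is $z+O(\eta^2)$, and it converges to the identity with all derivatives as $\eta\to0$.

Suppose that $K$ coincident anchors have consecutive indices, identity covariances, and the same first polynomial $q$. Wherever they are selected, the field can then be made arbitrarily close to $q$, together with any fixed number of derivatives. Under concatenation, multiply the first input by $K$.

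*Proof of Corollary 1.* Choose finitely many closed dyadic cubes, inside the set where $f_0$ is locally $C^s$, that cover volume at least $1-\delta/2$. Rescale one of them, of side $2^{-j_0}$, to $\Omega$, and condition on the levels $j<j_0$. The signal becomes a fixed $C^s$ function plus a positive multiple of the series (2).

The proof of Theorem 2 never uses that the anchors lie in $\Omega$, so it applies to the rescaled field. For large $m$, the training error on this cube is at most a constant times $\varepsilon$. Apply Theorem 2(i) with $\delta/2$ on each cube. There are only countably many dyadic cubes, so one event of probability one serves for all $\delta$. □

*Proof of Corollary 2.* Let $\Theta_0$ be the stated comparison vector, and let $\zeta$ be the noise. Let $\varepsilon_0$ and $\varepsilon$ be the errors (1) of $\Theta_0$ and of a least-squares fit, both measured against the noiseless signal. Put $t=\sigma\sqrt{2(AN+1)\log n/n}$. A Gaussian tail bound and a union bound show that, with probability at least $1-1/n$,

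$$\int\zeta\,(\hat f_\Theta-\hat f_{\Theta_0})\,d\mu\le t\,\|\hat f_\Theta-\hat f_{\Theta_0}\|_{L^2(\mu)}$$

for all candidates $\Theta$. Comparing losses gives $\varepsilon^2\le\varepsilon_0^2+2t(\varepsilon+\varepsilon_0)$. Hence $\varepsilon\le\varepsilon_0+2t\le CN^{-s/d}$. Since $n/N\to\infty$, Theorem 2(i) applies for large $n$.

For the last assertion, take the finest dyadic partition with at most $N/K$ cubes. Place $K$ anchors at each center $a$, carrying $T_af$ with coefficients rounded to accuracy $1/n$. Make any remaining anchors duplicates with the highest indices, so that they are never selected. Use the decoder above with a dyadic $\eta\asymp1/n$. Each parameter needs $O(\log n)$ bits, and the uniform error is $O(N^{-s/d})$. □

### A.7 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Set

$$n_2=\max\big(1,\lfloor K^{-1/d}t^{-1/s}\rfloor\big),\qquad n_1=\big\lfloor N/(Kn_2^{d-1})\big\rfloor.$$

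Then $Kn_2^d\le N$, so $n_1\ge n_2$. Also $n_2\asymp t^{-1/s}$ and $n_1\asymp Nt^{(d-1)/s}$.

Divide $\Omega$ into $n_1\times n_2\times\dots\times n_2$ equal boxes. Put $K$ anchors at each center $a$, and treat any remaining anchors as in App. A.6. The boxes are the Voronoi regions of the centers. Assign the polynomial

$$q_a(x)=T_af(x)+A\,n_1^\nu(x_1-a_1)^\nu.$$

By (7), on the box of $a$,

$$|q_a-f|\le C_1n_2^{-s}+A,\qquad|\partial_1^\nu(q_a-f)|\ge An_1^\nu-C_1n_2^{\nu-s}\ge(A-C_1n_2^{-s})n_1^\nu.$$

Take $A=(C_1+2)n_2^{-s}$ and a decoder sufficiently close to the identity. □

*Proof of Proposition 2.* We use the flat limit of Gaussians (Driscoll & Fornberg, 2002). Let $n_0=\lfloor(N/2)^{1/d}\rfloor$ and $n_1=N-n_0^d\ge N/2$. Place anchors at $z/n_0$ for $z\in\{0,\dots,n_0-1\}^d$, and at $ie_1/n_1$ for $0\le i<n_1$. Then $h\le CN^{-1/d}$.

With covariance $\sigma^2I$ and $c_i=e^{-\|a_i\|_2^2/(2\sigma^2)}$, the weights are

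$$w_i(x)=\frac{c_ie^{a_i\cdot x/\sigma^2}}{Z_\sigma(x)},\qquad Z_\sigma(x)=\sum_jc_je^{a_j\cdot x/\sigma^2}.$$

As $\sigma\to\infty$, $Z_\sigma\to N$ with all derivatives. Constant features realize $N/Z_\sigma$ times any linear combination of the functions $e^{a_i\cdot x/\sigma^2}$. These combinations include

$$\prod_{j=1}^d\big[n_0\sigma^2(e^{x_j/(n_0\sigma^2)}-1)\big]^{z_j}\quad\text{and}\quad\big[n_1\sigma^2(e^{x_1/(n_1\sigma^2)}-1)\big]^i,$$

which converge to $x^z$ and $x_1^i$. With the near-identity decoder, our fields therefore approximate arbitrarily well, through order $\nu$, every sum of a polynomial of coordinate degree below $n_0$ and a polynomial in $x_1$ of degree below $n_1$.

Jackson's theorem gives a polynomial $P$ of the first kind with $\|f-P\|_\infty\le CN^{-s/d}$. Put $\omega=n_1/10$, and let $S$ be the Taylor polynomial of $\cos(\omega x_1)$ of degree $n_1-1$ at zero. Through order $\nu$, its error on $\Omega$ is at most

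$$\frac{\omega^{n_1}}{(n_1-\nu)!}\le n_1^\nu(e/10)^{n_1}\longrightarrow0.$$

Both polynomials $P_\pm=P\pm N^{-s/d}S$ thus have value error $O(N^{-s/d})$.

The set where $|\partial_1^\nu\cos(\omega x_1)|\ge\omega^\nu/2$ has volume $2/3-o(1)$. On this set, for large $N$, the derivatives $\partial_1^\nu P_+$ and $\partial_1^\nu P_-$ differ by at least $N^{-s/d}\omega^\nu/2$. One of them must therefore differ from $\partial_1^\nu f$ by at least $N^{-s/d}\omega^\nu/4$ on a set of volume at least $1/4$. Since $\omega\ge N/20$, a sufficiently close LBNF approximation of that polynomial has the stated properties. □
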